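# Why Can Regular Cubic Energy Functions be Minimized via Graph Cuts?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov and Zabih showed that a sum of real-valued terms, each involving at most three binary variables, can be represented by a graph exactly when it is regular. We give a short, self-contained proof of this theorem. The graph is built by deleting the monomials of the energy one at a time, highest degree first. Deletion preserves regularity, and by symmetry the deleted monomial can always be taken to be negative, so a single star-shaped graph handles every step. Earlier proofs use a separate reduction for positive cubic terms, a redistribution of pairwise terms, and a separate construction for quadratic energies. None of these is needed here.

## 1 Introduction and summary of results

Image restoration and stereo are often posed as the minimization of an energy, and several successful methods do this by computing minimum cuts [4, 6]. Kolmogorov and Zabih [8] determined when a binary energy with interactions among at most three variables is represented by a graph. Their condition is *regularity*, also known as submodularity. Their proof constructs graphs for two and three variables, regroups the terms of the energy so that each is regular, and derives the converse from residual flows.

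A shorter argument works with polynomials. It goes back to Billionnet and Minoux [2], and versions of it appear in [3, 5, 10, 12]. This is the simplest earlier proof that we know. In its usual form, the passage from a regular polynomial $\sum_A a_A\prod_{i\in A}x_i$ of degree at most three to a graph has four parts:

1. A construction for negative monomials [9].
2. A reduction for positive cubic monomials, such as
$$x_ix_jx_k=x_ix_j+x_ix_k+x_jx_k+\min_{y\in\{0,1\}}y(1-x_i-x_j-x_k).$$
3. A proof that $a_{ij}+\sum_k\max(a_{ijk},0)\le 0$, so that the positive pairwise terms created by part 2 can all be absorbed.
4. The construction for regular quadratic polynomials [7], including linear terms of either sign.

Our goal is to show that part 1 is the only construction needed.

### 1.1 Summary of our results

Let $\mathcal F^k$ be the class of real-valued functions of binary variables $x_1,\dots,x_n$ that are sums of terms in at most $k$ variables each. We prove the main theorem of [8] in full: a function in $\mathcal F^3$ is graph-representable if and only if it is regular. The terms may have either sign and need not be regular individually. Regularity is shown to be necessary for every real-valued function of binary variables. The proofs rely on no cited result.

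We replace parts 2–4 by two observations about regular polynomials of degree at most three.

- *A monomial of highest degree can be assumed negative.* In degree 2 this is regularity. In degrees 1 and 3, replacing every $x_i$ by $1-x_i$ changes its sign.
- *Deleting that monomial preserves regularity.*

The theorem then follows by induction. No positive term is ever reduced, and no sum over the triples containing a pair is formed.

Our contribution is this induction. Its ingredients have the following sources.

- The star for a negative monomial comes from the selection problem of Rhys [9] and is used in [5, 8].
- The symmetry $x\mapsto 1-x$ is the duality of [11]. Aggarwal and Lu [1] use it to control the sign of the cubic coefficient when decomposing a function of three variables.
- The deletion step is a one-monomial counterpart of part 3.
- Our proof of necessity is the standard argument that cut costs are submodular and remain so under partial minimization (see [11]).

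The simplification lies in the proof: the graph is not smaller than those known, and unrolling the induction gives a decomposition of the kind found in [2]. We know of no earlier proof by this induction, although we have not checked the full texts of [1, 2, 5, 12] for it.

### 1.2 Organization

Sections 2 and 3 define cuts and graph representability. Section 4 states the theorems. Section 5 states the two operations behind the construction and works through an example. All proofs are in section 6, and the appendix gives the construction as an algorithm.

## 2 Overview of graph cuts

Graphs are finite and directed, with non-negative edge weights, a source $s$ and a sink $t$. We identify a *cut* with its source side, a set $S$ of nodes with $s\in S$ and $t\notin S$. An edge $(u,v)$ *leaves* $S$ if $u\in S$ and $v\notin S$. The *cost* $c(S)$ is the total weight of the edges leaving $S$.

## 3 Representing energy functions with graphs

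Suppose that a graph has distinct non-terminal nodes $v_1,\dots,v_n$, and possibly others. A cut $S$ *agrees* with $x\in\{0,1\}^n$ if, for every $i$, we have $v_i\in S$ exactly when $x_i=0$.

**Definition 3.1 ([8])** *A function $E:\{0,1\}^n\to\mathbb R$ is* graph-representable *if there are such a graph and a constant $K$ with*
$$E(x)=K+\min\{c(S): S\text{ agrees with }x\}\qquad\text{for all }x.$$

A minimum cut of this graph then yields a minimizer of $E$.

## 4 The classes $\mathcal F^2$ and $\mathcal F^3$

For $i\ne j$, let $E[a,b]$ denote $E$ with $x_i=a$ and $x_j=b$, viewed as a function of the other variables. Put
$$\Delta_{ij}E=E[0,0]+E[1,1]-E[0,1]-E[1,0].$$

**Definition 4.1 ([8])** *$E$ is* regular *if $\Delta_{ij}E\le0$ for all $i\neq j$ and all values of the other variables.*

**Theorem 4.2 ($\mathcal F^3$ theorem)** *A function in $\mathcal F^3$ is graph-representable if and only if it is regular.*

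One direction holds without any bound on the size of the terms.

**Theorem 4.3 (regularity)** *Every graph-representable function $E:\{0,1\}^n\to\mathbb R$ is regular.*

The $\mathcal F^2$ theorem of [8] is a special case of theorem 4.2. Indeed, for $E=\sum_iE^i(x_i)+\sum_{i<j}E^{i,j}(x_i,x_j)$ we have $\Delta_{ij}E=\Delta_{ij}E^{i,j}$, so $E$ is regular exactly when every $E^{i,j}$ is.

## 5 Example construction

Write $x_A=\prod_{i\in A}x_i$. The *complement* of $E$ is $\bar E(x)=E(1-x_1,\dots,1-x_n)$, and complementing twice returns $E$. The construction uses two operations.

**Lemma 5.1 (complement)** *If $E$ is regular, so is $\bar E$. If $E$ is graph-representable, so is $\bar E$.*

**Lemma 5.2 (star)** *If $E$ is graph-representable, $A\subseteq\{1,\dots,n\}$ and $w\geq0$, then $E-wx_A$ is graph-representable.*

For example, take the regular function
$$E=x_1x_2x_3-x_1x_2x_4-x_1x_2-x_1x_3-x_2x_3 .$$
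We reduce it to a constant by deleting negative monomials of highest degree, complementing whenever there are none.

| Step | Remaining function |
|---|---|
| Delete $-x_1x_2x_4$ | $x_1x_2x_3-x_1x_2-x_1x_3-x_2x_3$ |
| Complement | $-x_1x_2x_3+x_1+x_2+x_3-2$ |
| Delete $-x_1x_2x_3$ | $x_1+x_2+x_3-2$ |
| Complement | $1-x_1-x_2-x_3$ |
| Delete $-x_1$, $-x_2$, $-x_3$ | $1$ |

Reading the table upward and applying the two lemmas produces a graph for $E$.

## 6 Proofs

Section 6.1 proves the two lemmas. Section 6.2 shows that regular functions in $\mathcal F^3$ are graph-representable. Section 6.3 proves theorem 4.3, which supplies the other direction of theorem 4.2.

### 6.1 Basic lemmas

PROOF OF LEMMA 5.1: Complementing exchanges $(0,0)$ with $(1,1)$ and $(0,1)$ with $(1,0)$, so it preserves regularity. Given a graph for $E$, reverse every edge and exchange the roles of $s$ and $t$. A cut $S$ agreeing with $x$ corresponds to the complementary set of nodes, which is a cut of the new graph, has the same cost, and agrees with $1-x$. So the new graph represents $\bar E$. ■

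PROOF OF LEMMA 5.2: To a graph for $E$ add a new node $u$, an edge $(u,t)$, and edges $(v_i,u)$ for $i\in A$, all of weight $w$. In a cut agreeing with $x$, the new edges cost $w$ if $u\in S$, and $w\cdot|\{i\in A:x_i=0\}|$ otherwise. The smaller of these is $w(1-x_A)$. No old edge meets $u$, so the new graph represents $E+w(1-x_A)$, and hence $E-wx_A$. ■

### 6.2 Constructive proof of the $\mathcal F^3$ theorem

Each term of a function in $\mathcal F^3$ is a linear combination of products of at most three factors $x_i$ or $1-x_i$ in distinct variables. So the function is a polynomial $E=\sum_Aa_Ax_A$ of degree $d\le3$. Note that $\Delta_{ij}x_A$ equals $x_{A\setminus\{i,j\}}$ if $i,j\in A$, and is $0$ otherwise.

We show that every regular such polynomial is graph-representable, by induction on $d$ and, for fixed $d$, on the number of monomials of degree $d$. A constant is represented by a graph without edges. Otherwise, let $ax_A$ be a monomial of $E$ of degree $d\ge1$, with $a\ne0$.

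*We may assume that $a<0$.* If $d=2$ and $A=\{i,j\}$, then $a=\Delta_{ij}E\le0$. If $d$ is odd, then $\bar E$ has the same degree and the same monomials of degree $d$ as $E$, with opposite signs. By lemma 5.1 we may replace $E$ by $\bar E$ if necessary.

*The polynomial $E'=E-ax_A$ is regular.* We have $\Delta_{ij}E'=\Delta_{ij}E$ unless $i,j\in A$. If $A=\{i,j\}$, then $d=2$ and $\Delta_{ij}E'=0$. If $A=\{i,j,k\}$, then $\Delta_{ij}E$ is affine and $\Delta_{ij}E'$ is obtained by dropping its term $ax_k$, that is, by setting $x_k=0$. In every case $\Delta_{ij}E'\le0$.

By induction $E'$ is graph-representable. By lemma 5.2, so is $E=E'-|a|x_A$. ■

The bound $d\le 3$ is used in both steps, and the theorem itself fails in degree four [11].

### 6.3 Proof of the regularity theorem

Take a graph and a constant $K$ representing $E$, and fix all variables except $x_i$ and $x_j$. Let $S_1$ and $S_2$ be cheapest cuts agreeing with $(x_i,x_j)=(0,1)$ and $(1,0)$ respectively, and with the fixed values. Then $S_1\cup S_2$ agrees with $(0,0)$ and $S_1\cap S_2$ agrees with $(1,1)$.

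An edge that leaves one of $S_1\cup S_2$ and $S_1\cap S_2$ leaves $S_1$ or $S_2$. An edge that leaves both of them leaves both $S_1$ and $S_2$. Since weights are non-negative,
$$
\begin{aligned}
E[0,0]+E[1,1]&\le 2K+c(S_1\cup S_2)+c(S_1\cap S_2)\\
&\le 2K+c(S_1)+c(S_2)=E[0,1]+E[1,0].\qquad\blacksquare
\end{aligned}
$$

## Appendix: Summary of the graph construction

Let $E\in\mathcal F^3$ be regular and written as a polynomial. The induction can be carried out in three passes.

1. Delete the negative cubic monomials.
2. Complement the remainder. Delete its cubic monomials, then its quadratic monomials, then its negative linear monomials. All of these are negative by section 6.2.
3. Complement again and delete the remaining linear monomials, which are now negative. A constant is left.

For each monomial $-wx_A$ deleted in pass 1 or 3, add the edges below, each of weight $w$. For pass 2, add the same edges reversed, with $s$ in place of $t$. Parallel edges are merged by adding their weights.

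- For $A=\{i,j,k\}$: the edges $(v_i,u)$, $(v_j,u)$, $(v_k,u)$ and $(u,t)$, where $u$ is a new node.
- For $A=\{i,j\}$: the edges $(v_i,v_j)$ and $(v_j,t)$.
- For $A=\{i\}$: the edge $(v_i,t)$.

The last two items are optional shortcuts. They cost $w(1-x_i)x_j+w(1-x_j)$ and $w(1-x_i)$ respectively, which in both cases equals the cost $w(1-x_A)$ of the star. With them, the graph has one auxiliary node for each cubic monomial of $E$.
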